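# Equality-Minded Cost Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner with a rank-dependent social welfare function cares about who pays for a treatment as well as who receives it. Kitagawa and Tetenov (2021) obtain regret of order $\sqrt{v/n}$ for treatment rules of VC-dimension $v$ when financing is fixed. We determine how far this guarantee extends when the planner also chooses a schedule of bounded charges from an $m$-dimensional convex class. Under their sampling assumptions, with a known propensity score, empirical maximization of Gini welfare has regret of order at most $\sqrt{v/n}+(m/n)^{5/8}$. Lower bounds show that neither term can be improved in the worst case. We also find the exact exponent for every equality-minded extended Gini welfare function. When charges are set freely by bracket, we characterize the financing term for every vector of bracket shares, up to a remainder smaller than $n^{-1/2}$. It is $(m/n)^{2/3}$ at worst and $m/n$ for equal shares. The results require no margin condition, outcome density, or correctly specified model.

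**Keywords:** Treatment choice, Cost allocation, Gini welfare, Reranking, Minimax lower bounds

## 1 Introduction

A public program changes the distribution of income through its effects on participants and through the charges that finance it. A planner who maximizes mean income needs to know only the total cost. A planner who gives more weight to lower-ranked individuals must also decide how to divide it. The experiment that informs the choice of participants can inform this decision too.

Kitagawa and Tetenov (2021), henceforth KT, study empirical welfare maximization (EWM) for rank-dependent social welfare functions (SWFs). They show that its regret is of order $\sqrt{v/n}$, where $n$ is the sample size and $v$ is the VC-dimension of the class of treatment rules. Their Section 4.2 compares two fixed ways of paying for treatment. It observes that cost allocation is itself a policy instrument, and leaves the joint optimization aside.

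We study that joint problem. The planner chooses a treatment rule and a bounded schedule of charges from a convex class of dimension $m$. Counting parameters suggests an additional regret of $\sqrt{m/n}$, and a uniform convergence argument cannot give less in the worst case. The true term is smaller. For the extended Gini SWF with parameter $k>2$, and outcomes with tail index $q\ge2$, it is

$$
(m/n)^{\gamma/(2\gamma-1)},\qquad \gamma=\max\{2,\;k-1+1/q\}. \tag{1.1}
$$

Theorem 3.1 proves the upper bound for EWM. Theorem 3.2 proves that no method does better for linear tariffs. For the standard Gini SWF ($k=3$) and KT's tail condition ($q=2$), the exponent is $5/8$. Their $\sqrt{v/n}$ guarantee therefore extends to order $v^{4/5}n^{1/5}$ financing parameters and, in the worst case, no further.

The reason is that a mistake in the schedule can take two forms. It may reorder individuals, which a strictly equality-minded planner finds costly. Or it may preserve their order, in which case net income remains a monotone function of a single rank. Nearly optimal schedules must be close to the second kind, and the complexity of that family does not grow with $m$.

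Section 2 makes this argument precise at the population level. Section 3 gives the upper and lower bounds. Section 4 treats charges by bracket, shows when $\sqrt{m/n}$ returns, and draws a consequence for rank regression. Section 5 compares the rates. All proofs are in the appendix.

### 1.1 Related Literature

Our regret criterion follows Manski (2004) and Kitagawa and Tetenov (2018). The closest work is KT, whose sampling model and welfare estimator we use. Later work on nonlinear welfare includes Terschuur (2025), Fan, Qi, and Xu (2025), and Ai, Wu, and Zhang (2026). These papers choose treatment assignments, and their estimation error bounds scale with the square root of the policy dimension. Conditioning transfers on observable characteristics is the subject of Akerlof (1978). Sahoo et al. (2026) learn such transfers for poverty objectives. We know of no earlier minimax analysis of learned financing under rank-dependent welfare.

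Exponents between $1/2$ and $1$ are familiar from classification under margin conditions (Tsybakov, 2004; Massart and Nédélec, 2006). Without such conditions, Luedtke and Chambaz (2017) obtain faster rates at a fixed distribution, and Bousquet and Zhivotovskiy (2021) obtain them by allowing abstention. Our bounds are uniform over distributions and come from the planner's rank weights. The localization method is standard (Koltchinskii, 2006), as is Assouad's method for lower bounds.

The reranking functional below is a rank-weighted, unnormalized version of the index of Atkinson (1980) and Plotnick (1981). We also use the known device of linearizing rank-dependent criteria by concave utilities; see Pichler (2012). Our contribution is to use reranking to bound the size of the set of nearly optimal policies, and to show that the resulting rates are exact.

Without a treatment, the Gini problem is the rank regression of Jaeckel (1972). High-dimensional analyses such as Wang et al. (2020) assume a linear model and an error density. Clémençon, Lugosi, and Vayatis (2008) obtain fast rates for pairwise criteria under a variance condition. Corollary 4.1 needs neither kind of assumption.

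## 2 Cost Allocation with Equality-Minded Social Welfare Functions

**Assumption 2.1 (SWF).** $\Lambda:[0,1]\to[0,1]$ is convex and non-increasing, $\Lambda(0)=1$, $\Lambda(1)=0$, and $L\equiv|\Lambda'(0)|<\infty$.

We maintain this assumption throughout. The rank weights are $\omega=-\Lambda'$, using the right derivative on $[0,1)$ and the left derivative at $1$. They are non-increasing and integrate to one. An integrable income $R$ with cdf $F$ and quantile function $Q$ has welfare

$$
W_\Lambda(R)=\int_0^1Q(\tau)\,\omega(\tau)\,d\tau .
$$

If $R\ge0$, this equals $\int_0^\infty\Lambda(F(y))\,dy$. The extended Gini SWF has $\Lambda_k(\tau)=(1-\tau)^{k-1}$.

Individuals have covariates $X\in\mathcal X$ and integrable potential incomes $Y_0,Y_1\ge0$. Treatment has a known cost $c(x)\in[0,1]$. A policy is a pair $(G,t)$. The set $G\subset\mathcal X$ determines who is treated. The *schedule* $t:\{0,1\}\times\mathcal X\to[0,1]$ sets each person's charge from treatment status and covariates. The common bound on costs and charges fixes the unit of money.

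Write $d_G(x)=1\{x\in G\}$, $Y_G=Y_{d_G(X)}$, and $t_G(x)=t(d_G(x),x)$. Any surplus or deficit is shared equally, so net income is $Y_G-t_G+E[t_G-c\,d_G]$. With $R_{G,t}\equiv Y_G+1-t_G\ge0$, welfare is

$$
W(G,t)=W_\Lambda(R_{G,t})-1+E[t_G-c\,d_G]. \tag{2.1}
$$

KT's two scenarios are self-financing, $t(d,x)=d\,c(x)$, and equal sharing, $t=0$.

**Assumption 2.2 (Policies).** The feasible policies are $\mathcal G\times\mathcal T$. The class $\mathcal G$ has VC-dimension $v$. The class $\mathcal T$ is a nonempty compact convex set of schedules of affine dimension $m<\infty$.

Two examples recur. *Linear tariffs* on $\mathcal X=\{x\in\mathbb R^m:\|x\|_1\le1\}$ are

$$
\mathcal T_{\rm lin}=\{t(d,x)=\tfrac12+\theta'x:\ \theta\in[-\tfrac12,\tfrac12]^m\}.
$$

Given a map $J$ from $\mathcal X$ onto $\{1,\dots,m\}$, such as a classification by prior earnings, *bracket charges* are

$$
\mathcal T_{\rm br}=\{t(d,x)=\theta_{J(x)}:\ \theta\in[0,1]^m\}.
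$$

Let $R\ge0$, and let $U$ be any uniform variable on the same probability space. We think of $U$ as a reference rank. The event

$$
\Omega_y=\{R>y\}\,\triangle\,\{U>F(y)\}
$$

contains the individuals whose income and reference rank place them on opposite sides of $y$. Define the *reranking* of $R$ relative to $U$ by

$$
\operatorname{Rer}(R,U)=\int_0^\infty E\big[\,|\omega(U)-\omega(F(y))|\,1_{\Omega_y}\big]\,dy. \tag{2.2}
$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, for every $G$ there is a uniform variable $U$, on an extension of the probability space, such that for all $t\in\mathcal T$,*

$$
\max_{t'\in\mathcal T}W(G,t')-W(G,t)=\max_{t'\in\mathcal T}E\big[(1-\omega(U))(t'_G-t_G)\big]+\operatorname{Rer}(R_{G,t},U). \tag{2.3}
$$

*Proof.* See Appendix A.

Both terms on the right are non-negative. Thus one reference ranking serves for all schedules: any schedule within $\epsilon$ of the optimum has reranking at most $\epsilon$. This holds even if incomes have atoms or the optimum is not unique.

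## 3 EWM for Treatment and Cost Allocation

We observe $n$ independent copies of $Z=(Y,D,X)$, where $D$ is the experimental treatment and $Y=Y_D$. The propensity score $e(x)=P(D=1\mid X=x)$ is known. Let $\mathcal P$ contain all distributions with this propensity score that satisfy the following.

**Assumption 3.1.**

*(UCF)* $(Y_0,Y_1)\perp D\mid X$.

*(SO)* $\kappa\le e(x)\le1-\kappa$ for a constant $\kappa>0$.

*(TC$_q$)* For given $q\in[2,\infty]$ and $\Upsilon<\infty$, $\int_0^\infty P(Y_d>y)^{1/q}\,dy\le\Upsilon$ for $d=0,1$.

For $q=2$ these are KT's assumptions. For $q=\infty$ we read $s^{1/q}$ as $1\{s>0\}$, so the tail condition says $Y_d\le\Upsilon$.

Let $P_n$ denote the sample average and $w_G=Dd_G/e+(1-D)(1-d_G)/(1-e)$. Define

$$
\begin{aligned}
\widehat F_{G,t}(y)&=1-P_n\big[w_G\,1\{Y+1-t_G>y\}\big],\\
\widehat W(G,t)&=\int_0^\infty\Lambda(\widehat F_{G,t}(y)\vee0)\,dy-1+P_n[t_G-c\,d_G].
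\end{aligned}
$$

The *joint EWM policy* $(\widehat G,\hat t)$ maximizes $\widehat W$ over $\mathcal G\times\mathcal T$. With $W^*=\sup_{\mathcal G\times\mathcal T}W$, the regret of an estimated policy is

$$
\operatorname{Reg}_P(\widetilde G,\tilde t)=E_{P^n}\big[W^*-W(\widetilde G,\tilde t)\big].
$$

We take $1\le v,m\le n$. Constants $C$ and $\underline c$ are positive, may change between occurrences, and depend only on $(\Lambda,q,\Upsilon,\kappa)$. As usual, we assume that estimators are measurable and that suprema can be taken over countable subclasses.

### 3.1 Rate Optimality of Joint EWM

**Theorem 3.1.** *Let $\Lambda=\Lambda_k$ with $k>2$, and let $\gamma$ be given by (1.1). Under Assumptions 2.2 and 3.1,*

$$
\sup_{P\in\mathcal P}\operatorname{Reg}_P(\widehat G,\hat t)\le C\left[\sqrt{\frac vn}+\Big(\frac mn\Big)^{\gamma/(2\gamma-1)}\right].
$$

*Proof.* See Appendix A.

The estimator uses neither $q$ nor $\Upsilon$. The next theorem shows that both terms are needed. An *estimated policy* here is any function of the sample, possibly randomized, with values in $\mathcal G\times\mathcal T$.

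**Theorem 3.2.** *Suppose Assumptions 2.2 and 3.1 hold with $\Upsilon\ge2$.*

*(i) Let $\Lambda=\Lambda_k$ with $k>2$ and $\mathcal T=\mathcal T_{\rm lin}$. For every class $\mathcal G$, cost function, and estimated policy,*

$$
\sup_{P\in\mathcal P}\operatorname{Reg}_P\ge\underline c\,(m/n)^{\gamma/(2\gamma-1)}.
$$

*(ii) Suppose that $c=0$ and that schedules do not depend on $d$. For every $\Lambda$ and estimated policy,*

$$
\sup_{P\in\mathcal P}\operatorname{Reg}_P\ge\underline c\sqrt{v/n}.
$$

*The supremum may be restricted to any fixed $P_X$ that gives mass $1/v$ to each of $v$ disjoint sets, provided each union of these sets agrees $P_X$-almost surely with a member of $\mathcal G$.*

*Proof.* See Appendix A.

Part (ii) adapts KT's lower bound. Part (i) is the new obstruction. Take a fraction $\pi$ of the population, place it at the top of the income distribution, and spread it as widely as the tail condition permits. Charging its members different amounts causes a reranking loss of order at most $\pi^{k-1+1/q}$. Uncertainty about which charges raise more revenue costs $\sqrt{\pi m/n}$. Balancing the two gives (1.1) when $k-1+1/q\ge2$. Otherwise it is harder to place the group at the bottom, where the loss is of order $\pi^2$.

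## 4 Extensions

### 4.1 Charges by Bracket

When each bracket's charge can be set separately, the rate no longer depends on $k$ or $q$. We can also allow a wider family of SWFs.

**Assumption 4.1 (Strictly decreasing weights).** There are $\tau_0\in(0,1)$ and $\lambda_0>0$ such that $\omega(\tau_0)<1$ and $\omega(\tau)-\omega(\tau')\ge\lambda_0(\tau'-\tau)$ for $0\le\tau\le\tau'\le\tau_0$.

Every $\Lambda_k$ with $k>2$ qualifies. Let $\mathcal P(p)\subset\mathcal P$ contain the distributions with bracket shares $p=(p_1,\dots,p_m)$. Define

$$
\sigma_j=\min\{1,(np_j)^{-1/2}\},\qquad r_n(p)=\min_{h\ge0}\Big\{h^2+\sum_jp_j(\sigma_j-h)_+\Big\}. \tag{4.1}
$$

The quantity $\sigma_j$ is the order of the sampling error within bracket $j$.

**Theorem 4.1.** *Let $\mathcal T=\mathcal T_{\rm br}$, and suppose Assumptions 2.2 and 3.1 hold. For every $p$:*

*(i) Under Assumption 4.1,*

$$
\sup_{P\in\mathcal P(p)}\operatorname{Reg}_P(\widehat G,\hat t)\le C\big[\sqrt{v/n}+r_n(p)\big].
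$$

*(ii) If $\omega$ is not constant and $\Upsilon\ge2$, every estimated policy, even one that uses $p$, satisfies*

$$
\sup_{P\in\mathcal P(p)}\operatorname{Reg}_P\ge\underline c\,r_n(p)-n^{-2/3}.
$$

*Moreover, $r_n(p)\asymp m/n$ for equal shares, and $\sup_pr_n(p)\asymp(m/n)^{2/3}$ for $m\ge2$.*

*Proof.* See Appendix A.

Joint EWM attains this financing term without knowing $p$, and no non-additive SWF in the class admits a smaller one. Suppose in addition that $c=0$ and that brackets and treatment rules use separate coordinates of a product covariate space. Then Theorem 3.2(ii) applies within $\mathcal P(p)$. Under the conditions of both parts above, the minimax regret is then of order $\sqrt{v/n}+r_n(p)$.

### 4.2 When the Square-Root Rate Returns

Neither strictly decreasing weights nor convexity of $\mathcal T$ can simply be dropped.

**Proposition 4.1.** *Suppose Assumption 3.1 holds with $\Upsilon\ge2$. In each of the following cases, every estimated policy has worst-case regret at least $\underline c\sqrt{m/n}$.*

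*(a) The weight $\omega$ is constant on an interval where it exceeds one and on an interval where it is below one. The class is $\mathcal T_{\rm br}$, the shares are equal, and $m\ge C$.*

*(b) $\Lambda=\Lambda_k$ with $k>2$, and the schedules are the linear tariffs with $\theta\in\{-\frac12,\frac12\}^m$.*

*Proof.* See Appendix A.

Case (a) includes the mean income of the poorest 40 percent. Case (b) concerns a subset of $\mathcal T_{\rm lin}$. Since EWM regret is at most $2E\sup|\widehat W-W|$, the uniform estimation error over $\mathcal T_{\rm lin}$ can be of order at least $\sqrt{m/n}$. Theorem 3.1 therefore cannot be obtained by bounding that error.

### 4.3 Rank Regression without a Model

For a regression function $t$, let $\mathcal D(t)=E|Y-t(X)-Y'+t(X')|$, where $(Y',X')$ is an independent copy of $(Y,X)$. Jaeckel's estimator with Wilcoxon scores minimizes the sample analog of $\mathcal D$.

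**Corollary 4.1.** *Let $Y\ge0$ satisfy (TC$_q$). Let $\mathcal T$ be a compact convex class of functions $\mathcal X\to[0,1]$ of affine dimension $m\le n$. Jaeckel's estimator $\hat t$ over $\mathcal T$ satisfies*

$$
E\,\mathcal D(\hat t)-\min_{\mathcal T}\mathcal D\le C\big[n^{-1/2}+(m/n)^{(2q+1)/(3q+2)}\big],
$$

*where the exponent is $2/3$ for $q=\infty$. For $\mathcal T_{\rm lin}$ and $\Upsilon\ge2$, no estimator with values in the class improves the order of the second term.*

*Proof.* See Appendix A.

## 5 Illustration

KT's application uses the equality-minded parameters $k=3$ and $k=6$. Table 1 evaluates our results for these cases. The last column gives the largest order of $m$ at which the guarantee $\sqrt{v/n}$ remains attainable.

**Table 1: The statistical price of learning who pays.**

| Schedules | SWF and tails | Financing term | Largest $m$ |
|---|---|---|---|
| Worst convex class | $k=6$, $q=2$ | $(m/n)^{11/20}$ | $v^{10/11}n^{1/11}$ |
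| Worst convex class | $k=3$, $q=2$ | $(m/n)^{5/8}$ | $v^{4/5}n^{1/5}$ |
| Worst convex class | $k=3$, $q=\infty$ | $(m/n)^{2/3}$ | $v^{3/4}n^{1/4}$ |
| Brackets, worst shares | $k>2$, $q\ge2$ | $(m/n)^{2/3}$ | $v^{3/4}n^{1/4}$ |
| Brackets, equal shares | $k>2$, $q\ge2$ | $m/n$ | $\sqrt{vn}$ |

These entries are orders of magnitude. We have not optimized the constants.

## 6 Conclusion

For strictly equality-minded extended Gini planners, KT's regret guarantee survives the addition of a convex family of bounded charges whose dimension grows polynomially with the sample. Our lower bounds identify the exact order at which it fails. For general convex classes, that order depends on inequality aversion and on the upper tail of income. For bracket charges, it depends only on the bracket shares. We have not addressed estimated propensity scores, behavioral responses to charges, or computation.

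## A Appendix: Lemmas and Proofs

Put $M=1+2\Upsilon$. Under (TC$_q$), the survival function $S=1-F$ of any $R_{G,t}$, or of $Y+1$, satisfies

$$
\int_0^\infty S^{1/2}\le\int_0^\infty S^{1/q}\le M,\qquad S(y)\le M^2/y^2,\qquad Q(\tau)\le M/\sqrt{1-\tau}. \tag{A.1}
$$

The second moment is $\int2yS\le2M^2$. The same bounds hold for $Y_0$ and $Y_1$.

We write $\|\cdot\|$ for the $L_2(P)$ norm, which is also used for diameters. For independent random signs $\zeta_i$, set

$$
\mathcal R_n(\mathcal A)=E\sup_{a\in\mathcal A}\frac1n\sum_i\zeta_ia(X_i).
$$

Besides symmetrization and Dudley's entropy bound, we use five standard facts.

**(F1)** For any probability measure $\mu$ and $\eta\in(0,1]$, the class $\mathcal G$ has an $\eta$-net for $\mu(G\triangle G')$ of log-cardinality at most $Cv\log(e/\eta)$. The monotone functions with values in $[0,1]$ have an $\eta$-net in $L_2(\mu)$ of log-cardinality at most $C/\eta$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.7.5).

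**(F2)** Let $V_j=\sup_{f\in\mathcal H_j}|P_nf|$, where the functions have mean zero, absolute value at most one, and variance at most $s^2$. Talagrand's inequality (Bousquet, 2002) gives $\Pr\{V_j>2EV_j+C(s\sqrt{x/n}+x/n)\}\le e^{-x}$. For at most $e^H$ classes, with $H\ge1$, a union bound yields

$$
E\max_jV_j\le2\max_jEV_j+C\big(s\sqrt{H/n}+H/n\big).
$$

**(F3)** If real functions $\psi_i$ and $\ell_2$-valued functions $\phi_i$ on a countable set satisfy $|\psi_i(s)-\psi_i(s')|\le\|\phi_i(s)-\phi_i(s')\|_{\ell_2}$, then

$$
E\sup_s\sum_i\zeta_i\psi_i(s)\le\sqrt2\,E\sup_s\sum_{i,l}\zeta_{il}\phi_i(s)_l
$$

(Maurer, 2016).

**(F4)** If $f_j:[0,1]\to[0,z_j]$ are all non-decreasing, or all non-increasing, then $E\sup_\tau|\sum_j\zeta_jf_j(\tau)|\le C\|z\|_2$. Indeed, $\|f(\tau)-f(\tau')\|_2^2\le|z'f(\tau)-z'f(\tau')|$. The curve therefore has $\eta$-covering number at most $1+\|z\|_2^2/\eta^2$, and Dudley's bound applies.

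**(F5)** Let $b$ be a uniformly distributed sign vector indexing the law of the sample. Suppose that reversing $b_j$ always gives Kullback–Leibler divergence at most $2\alpha^2$. Then every statistic $T\in[-1,1]$ satisfies $|E[b_jT]|\le\alpha$, by Pinsker's inequality.

**Proof of Theorem 2.1.** Let $R\ge0$ be integrable and $U$ uniform. Since $Q(U)>y$ if and only if $U>F(y)$,

$$
|R-Q(U)|=\int_0^\infty1_{\Omega_y}\,dy,\qquad E[\omega(U)R]-W_\Lambda(R)=\operatorname{Rer}(R,U). \tag{A.2}
$$

For the second identity, write its left side as $\int E[\omega(U)(1\{R>y\}-1\{U>F(y)\})]\,dy$. The difference of indicators has mean zero, so we may subtract $\omega(F(y))$ from $\omega(U)$. The resulting product is non-negative and equals the integrand in (2.2). In particular, $W_\Lambda(R)$ is the minimum of $E[\omega(U)R]$ over all couplings, attained when $R=Q(U)$.

Choose $t^0,\dots,t^m\in\mathcal T$ whose affine hull contains $\mathcal T$. Let $\Gamma$ be the set of couplings of $(Y_G,t^0_G,\dots,t^m_G)$ with a uniform $U$. It is convex and weakly compact. The function

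$$
\varphi(t,\mu)=E_\mu[\omega(U)R_{G,t}+t_G]
$$

is affine and continuous in each argument on $\mathcal T\times\Gamma$. Continuity in $\mu$ holds because the fixed marginals make the integrand uniformly integrable and almost surely continuous.

The minimax theorem (Sion, 1958) gives $\mu^*$ such that

$$
\max_t\varphi(t,\mu^*)=\max_t\min_\mu\varphi(t,\mu)=\max_t\{W_\Lambda(R_{G,t})+Et_G\}.
$$

Draw $U$ from its conditional law under $\mu^*$. Subtracting $W_\Lambda(R_{G,t})+Et_G=\varphi(t,\mu^*)-\operatorname{Rer}(R_{G,t},U)$ gives (2.3). ∎

For the upper bounds, define the nearly optimal sets

$$
\begin{aligned}
\mathcal A_G(\epsilon)&=\{t_G:\ t\in\mathcal T,\ W(G,t)\ge\max_{t'}W(G,t')-\epsilon\},\\
\Pi(\epsilon)&=\{(G,t)\in\mathcal G\times\mathcal T:\ W(G,t)\ge W^*-\epsilon\},\\
\mathcal A(\epsilon)&=\{t_G:\ (G,t)\in\Pi(\epsilon)\}.
\end{aligned}
$$

Say that *Cov$(\gamma)$ holds* if, for all $G$ and $\delta>0$, the set $\mathcal A_G(\delta^{2\gamma})$ can be partitioned into at most $\exp(C\delta^{-3/2})$ sets of diameter at most $C\delta$. This is trivial for $\delta\ge1$. The bound does not involve $m$.

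**Lemma A.1.** *Under the conditions of Theorem 3.1, Cov$(\gamma)$ holds.*

*Proof.* Fix $G$ and $\delta<1$, and take $U$ from Theorem 2.1. Put $s=\delta^2$. For $a\in\mathcal A_G(s^\gamma)$, let $R_a=Y_G+1-a$, with quantile function $Q_a$ and survival function $S$. Then $\operatorname{Rer}(R_a,U)\le s^\gamma$.

The two halves of $\Omega_y$ have the same probability $\mu(y)$, and $\mu(y)\le\min\{F(y),S(y)\}$. On the half where $U\le F(y)$, the contribution to (2.2) is smallest when $U$ lies as close to $F(y)$ as possible. When $S(y)>0$, that contribution is at least

$$
\int_0^{\mu(y)}(k-1)\big[(S(y)+z)^{k-2}-S(y)^{k-2}\big]dz\ge\underline c\,S(y)^{k-3}\mu(y)^2 .
$$

By (A.1), $\int_{\{S>s\}}S^{3-k}\le Ms^{-(k-3+1/q)_+}=Ms^{2-\gamma}$. Cauchy–Schwarz then gives

$$
\int_{\{S>s\}}\mu(y)\,dy\le C\sqrt{s^\gamma s^{2-\gamma}}=Cs.
$$

The domain of integration is $[0,Q_a(1-s))$. Each of $R_a$ and $Q_a(U)$ exceeds its endpoint with probability at most $s$. Hence (A.2) yields

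$$
E\min\{|R_a-Q_a(U)|,1\}\le C\delta^2. \tag{A.3}
$$

Fix one $a_0\in\mathcal A_G(s^\gamma)$ and set $\phi_a=Q_a-Q_{a_0}$. Since $|R_a-R_{a_0}|\le1$, we have $|\phi_a|\le1$. The variable

$$
a_0-a-\phi_a(U)=[R_a-Q_a(U)]-[R_{a_0}-Q_{a_0}(U)]
$$

is bounded by two in absolute value, so (A.3) bounds its norm by $C\delta$. It remains to cover $\{\phi_a\}$ in $L_2[0,1]$ at scale $C\delta$.

Let $l_0=\lceil\log_2(1/\delta)\rceil$. Ranks above $1-4^{-l_0}$ contribute at most $\delta$ to the norm of $\phi_a$. For $1\le l\le l_0$, the block $\{4^{-l}\le1-\tau<4^{1-l}\}$ has length below $4^{1-l}$. On it, $Q_a$ is monotone with values in $[0,M2^l]$. By rescaling (F1), each block has a $\delta/\sqrt{l_0}$-net of log-cardinality at most $C\sqrt{l_0}/\delta$. Their product has log-cardinality at most $Cl_0^{3/2}/\delta\le C\delta^{-3/2}$. ∎

The next lemma lets $G$ vary. Constants $C_\lambda$ may also depend on $\lambda$; constants $C$ do not.

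**Lemma A.2.** *Suppose Cov$(\gamma)$ holds with $\gamma\ge2$. For $\lambda\in(0,1]$ and $\epsilon\ge\sqrt{v/n}$,*

$$
\mathcal R_n(\mathcal A(\epsilon))\le C_\lambda\sqrt{v/n}+C\lambda\epsilon+4\sup_{\mathcal B}\mathcal R_n(\mathcal B).
$$

*The supremum is over sets $\mathcal B$ of diameter at most $C\epsilon^{1/(2\gamma)}$ contained in $\mathcal A_G(C\epsilon)$ for some $G\in\mathcal G$.*

*Proof.* The functional $W_\Lambda$ is $L$-Lipschitz in $L_1$, and incomes have bounded second moments. Therefore

$$
|W(G,t)-W(G',t)|+\|t_G-t_{G'}\|\le C\sqrt{P(G\triangle G')}. \tag{A.4}
$$

Let $\eta_l=2^{-l}$, and let $l_0\ge0$ be the largest integer with $\eta_{l_0}^{2\gamma}\ge\min\{\epsilon,1\}$. For each $l\le l_0$, choose a $\lambda\eta_l^{4\gamma}$-net of $\mathcal G$ using (F1).

Take $(G,t)\in\Pi(\epsilon)$, and let $G'$ be the net point assigned to $G$. By (A.4), $t_{G'}\in\mathcal A_{G'}(\epsilon+C\eta_l^{2\gamma})$. Partition this set into cells of diameter $C\eta_l$, using Cov$(\gamma)$ if $l\ge1$ and a single cell if $l=0$. Classify $(G,t)$ by $G'$ and the cell containing $t_{G'}$. This divides $\Pi(\epsilon)$ into at most $e^{H_l}$ pieces, where

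$$
H_l=C_\lambda\big(v(l+1)+\eta_l^{-3/2}\big).
$$

Within each piece the functions $t_G$ have diameter at most $C\eta_l$.

Choose a representative function in each piece. For a given policy, call its successive representatives $a_0,\dots,a_{l_0}$, and put $a_{-1}=0$. Then

$$
t_G=\sum_{l=0}^{l_0}(a_l-a_{l-1})+(t_G-a_{l_0}).
$$

There are at most $e^{2H_l}$ possible increments at level $l$, each bounded by one and of norm at most $C\eta_l$. Multiply by random signs and apply (F2), first to these increments and then to the remainders in the final pieces. This gives

$$
\mathcal R_n(\mathcal A(\epsilon))\le C\sum_{l\le l_0}\Big(\eta_l\sqrt{H_l/n}+H_l/n\Big)+4\max_{\text{final pieces}}\mathcal R_n(\text{piece}).
$$

Here we used that the expected supremum of absolute differences within a piece is $2\mathcal R_n(\text{piece})$. Since $\eta_{l_0}\ge(v/n)^{1/8}$, the sum is at most $C_\lambda\sqrt{v/n}$.

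In a final piece, $G'$ is fixed and the functions $t_{G'}$ form an admissible set $\mathcal B$. Also $|t_G-t_{G'}|\le1_{G\triangle G'}$. The class $\{G\triangle G':G\in\mathcal G\}$ has VC-dimension $v$, so

$$
\mathcal R_n(\text{piece})\le\mathcal R_n(\mathcal B)+E\sup_{\text{piece}}P_n(G\triangle G')\le\mathcal R_n(\mathcal B)+\lambda\eta_{l_0}^{4\gamma}+C\sqrt{v/n}.
$$

Finally, $\eta_{l_0}^{4\gamma}\le C\epsilon$. ∎

**Lemma A.3.** *Let $\rho\ge\sqrt{v/n}$. Suppose $\mathcal R_n(\mathcal A(\epsilon))\le C\lambda\epsilon+C_\lambda\rho$ for all $\lambda\in(0,1]$ and $\epsilon\ge\rho$. Then $\operatorname{Reg}_P(\widehat G,\hat t)\le C\rho$.*

*Proof.* Extend $\Lambda$ linearly below zero, with $\omega=L$ there. The extension is convex and dominates $\Lambda(\cdot\vee0)$. Hence

$$
\Lambda(\widehat F\vee0)-\Lambda(F)\le\omega(\widehat F)(F-\widehat F).
$$

Let $\mathcal U$ contain the functions $u(r)=\int_0^r\dot u$, where $\dot u$ is non-increasing with values in $[0,L]$. Integrating with $\dot u=\omega\circ\widehat F_{G,t}$ and using (UCF) gives

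$$
(\widehat W-W)(G,t)\le\sup_{u\in\mathcal U}(P_n-P)f_{u,G,t},\qquad f_{u,G,t}=w_G\,u(Y+1-t_G)+t_G-c\,d_G .
$$

Let $\Xi(\epsilon)$ be the supremum of the right side over $\Pi(\epsilon)$.

With $\bar Y=Y+1$, the difference $|f_{u,G,t}-f_{u',G',t'}|$ is at most

$$
C\Big(\bar Y|d_G-d_{G'}|+|t_G-t'_{G'}|+\sqrt{\bar Y}\,\|\dot u-\dot u'\|_{L_2[0,\bar Y]}\Big).
$$

Symmetrize, condition on the sample, and apply (F3) with these three groups of coordinates.

- The first group contributes at most $Cn^{-1}(v\sum_i\bar Y_i^2)^{1/2}$, by Dudley's bound and (F1) with weights proportional to $\bar Y_i^2$.
- The second contributes $C\mathcal R_n(\mathcal A(\epsilon))$ in expectation.
- The third is sub-Gaussian in $\dot u$ for the $L_2$ metric of the measure $\sum_i\bar Y_i1\{0\le y\le\bar Y_i\}\,dy$. This measure has mass $\sum_i\bar Y_i^2$. Dudley's bound and (F1) give a contribution of at most $Cn^{-1}(\sum_i\bar Y_i^2)^{1/2}$.

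Thus $E\Xi(\epsilon)\le C[\sqrt{v/n}+\mathcal R_n(\mathcal A(\epsilon))]$. Choosing $\lambda$ small and then a constant $K$ large gives $E\Xi(2\epsilon)\le\epsilon/4$ for all $\epsilon\ge K\rho$. The functions have envelope $C\bar Y$, so the Efron–Stein inequality gives $\operatorname{Var}\Xi(\epsilon)\le C/n$.

Fix a policy $(G_0,t_0)\in\Pi(n^{-1/2})$ and set $\chi=n^{-1/2}+|\widehat W-W|(G_0,t_0)$. For this policy $E|\widehat F(y)-F(y)|\le\sqrt{S(y)/(\kappa n)}$, so (A.1) gives $E\chi\le Cn^{-1/2}$.

The realized loss $\Delta=W^*-W(\widehat G,\hat t)$ satisfies $\Delta\le\chi+(\widehat W-W)(\widehat G,\hat t)$. If $\Delta>2\chi$ and $\epsilon<\Delta\le2\epsilon$, it follows that $\Xi(2\epsilon)\ge\epsilon/2$. For $\epsilon\ge K\rho$, Chebyshev's inequality bounds the probability of this event by $C/(n\epsilon^2)$. Summing over $\epsilon=2^lK\rho$ gives

$$
E\Delta\le K\rho+2E\chi+C/(n\rho)\le C\rho. \qquad\blacksquare
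$$

**Proof of Theorem 3.1.** Each set $\mathcal B$ in Lemma A.2 lies in an affine space of dimension at most $m$. Expanding its differences in an $L_2(P)$-orthonormal basis and using Cauchy–Schwarz gives $\mathcal R_n(\mathcal B)\le\operatorname{diam}(\mathcal B)\sqrt{m/n}$. By Young's inequality,

$$
\epsilon^{1/(2\gamma)}\sqrt{m/n}\le\lambda\epsilon+C_\lambda(m/n)^{\gamma/(2\gamma-1)}.
$$

Lemmas A.1–A.3 now give the result. ∎

The lower bounds for financing use $Y_0=Y_1=Y$ and schedules that depend only on $x$. Then $W(G,t)=\Psi(t)-E[c\,d_G]$, where

$$
\Psi(t)=W_\Lambda(Y-t)+Et.
$$

The welfare loss is at least $\max\Psi-\Psi(\tilde t)$, whatever $\mathcal G$ and $c$ are. Adding a constant to $t$ leaves $\Psi$ unchanged. In every construction, $D$ is drawn according to $e(X)$, independently of the potential outcomes given $X$.

**Proof of Theorem 3.2.** *Part (i).* For $b\in\{-1,1\}^m$, $\pi\le1/2$, and $\beta\le1/3$, set

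$$
P(X=0)=1-\pi,\qquad P(X=\pm\mathbf e_j)=\frac{\pi}{2m}(1\pm b_j\beta), \tag{A.5}
$$

where $\mathbf e_j$ are the coordinate vectors. Let $A$ have the law of $\theta'X$ given $X\ne0$. Its mean is $\bar A=(\beta/m)\sum_jb_j\theta_j$. We construct two income distributions for which

$$
\Psi(\theta)=\text{const}+s\pi\bar A+\vartheta(\theta),\qquad|s|\ge\underline c,\quad|\vartheta|\le C\pi^g, \tag{A.6}
$$

where $s$ does not depend on $\theta$ or $b$. The first has $g=k-1+1/q$ and the second has $g=2$.

In the first, $Y=0$ when $X=0$. Otherwise $Y$ is an independent draw $Y^\circ$ from the uniform distribution on $[1,1+\ell]$, where $\ell=\pi^{-1/q}$. The tail integral is at most $(1+\ell)\pi^{1/q}\le2$. Since $Y^\circ-A>0$, the formula $W_{\Lambda_k}=\int S^{k-1}$ gives

$$
\Psi(\theta)=\pi^{k-1}W_\Lambda(Y^\circ-A)+\pi\bar A=\pi^{k-1}W_\Lambda(R)+(\pi-\pi^{k-1})\bar A,
$$

where $R=Y^\circ-(A-\bar A)$.

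Let $U$ and $U'$ be the ranks of $Y^\circ$ and $R$. Because $|A-\bar A|\le1$, we have $|U-U'|\le2/\ell$. Independence gives $E[\omega(U)R]=W_\Lambda(Y^\circ)$. Applying (A.2) to both $R$ and $Y^\circ$,

$$
0\le W_\Lambda(Y^\circ)-W_\Lambda(R)=E[(\omega(U)-\omega(U'))R]\le E|\omega(U)-\omega(U')|\le4L/\ell .
$$

The last step integrates $\omega(\tau-2/\ell)-\omega(\tau+2/\ell)$, with $\omega$ extended by constants. This proves (A.6) with $s=1-\pi^{k-2}$.

In the second distribution, $Y=1\{X=0\}$. Individuals with $X\ne0$ occupy ranks $[0,\pi]$ under every tariff, and their weights are within $C\pi$ of $k-1$. This proves (A.6) with $s=2-k$ and $g=2$.

In either case, put $\bar\pi=(m/n)^{1/(2g-1)}$, $\beta=\bar\pi^{g-1}/3$, and $\pi=a\bar\pi$ for a constant $a\le1/2$. Reversing $b_j$ gives sample divergence

$$
\frac{n\pi}{m}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3n\pi\beta^2}{m}\le\frac13 .
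$$

By (F5), $|E[b_j\tilde\theta_j]|\le1/4$. The best tariff can attain $s\bar A=|s|\beta/2$. The regret averaged over $b$ is therefore at least

$$
|s|\pi\beta/4-2C\pi^g\ge(\underline c\,a-2Ca^g)\,\bar\pi^g .
$$

Since $g>1$, a small constant $a$ makes this at least $\underline c(m/n)^{g/(2g-1)}$. Use the construction with $g=\gamma$.

*Part (ii).* Call the disjoint sets $\mathcal X_1,\dots,\mathcal X_v$; shattered points always provide an example. Choose $\tau_1\in(0,1/4]$ with $\omega(2\tau_1)>0$. Let incomes take values in $\{0,2\}$, with

$$
P(Y_d=0\mid X=x)=\tau_1\big(1-(2d-1)b_j\beta\big),\qquad x\in\mathcal X_j .
$$

Let $G_b\in\mathcal G$ treat exactly the sets with $b_j=1$.

For any fixed schedule, replacing $G$ by $G_b$ leaves revenue unchanged and weakly lowers the cdf of $R_{G,t}$ everywhere. On $[1,2)$ that cdf is at most $2\tau_1$, and it falls by $2\tau_1\beta P(G\triangle G_b)$. The welfare loss is thus at least

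$$
\underline c\,\beta\,P(\widetilde G\triangle G_b)=\frac{\underline c\,\beta}{2v}\sum_j(1-b_jT_j),\qquad T_j=2P_X(\widetilde G\mid\mathcal X_j)-1 .
$$

For $\beta\le1/2$, reversing $b_j$ gives sample divergence at most $Cn\beta^2/v$. Take $\beta$ to be a small multiple of $\sqrt{v/n}$ and apply (F5). ∎

**Lemma A.4.** *Under the conditions of Theorem 4.1(i), Cov$(2)$ holds. Moreover, for all $G$, $\epsilon>0$, and $\lambda\in(0,1]$,*

$$
\mathcal R_n(\mathcal A_G(\epsilon))\le C\big(n^{-1/2}+r_n(p)/\lambda+\lambda\epsilon\big).
$$

*Proof.* Discard brackets of probability zero. Fix $G$, take $U$ from Theorem 2.1, and put $B=\{U<\tau_0\}$. Write $R_\theta=Y_G+1-\theta_J$, with cdf $F_\theta$ and quantile function $Q_\theta$.

*Step 1: Consequences of near optimality.* Let $\bar y=M/\sqrt{1-\tau_0}$. By (A.1), $F_\theta(y)\ge\tau_0$ for $y\ge\bar y$. An optimal $\theta^*$ has zero reranking, so Assumption 4.1 forces $R_{\theta^*}\le\bar y$ almost surely on $B$. Hence, for every $\theta$, both $R_\theta$ and $Q_\theta(U)$ lie in $[0,\bar y+1]$ on $B$.

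Put $\tau_y=\min\{F_\theta(y),\tau_0\}$. For $\theta\in\mathcal A_G(\epsilon)$, Theorem 2.1 and Assumption 4.1 give

$$
\int_0^{\bar y+1}E\big[|U-\tau_y|\,1_{B\cap\Omega_y}\big]\,dy\le\epsilon/\lambda_0. \tag{A.7}
$$

Call bracket $j$ *rich* if $E[\omega(U)\mid J=j]\le(1+\omega(\tau_0))/2$, and *mixed* otherwise. In the first term of (2.3), raise the charges of all rich brackets to one. For mixed brackets, use $\omega(U)\le L1_B+\omega(\tau_0)$. These give, respectively,

$$
\sum_{j\text{ rich}}p_j(1-\theta_j)\le C\epsilon,\qquad P(B\mid J=j)\ge\underline c\quad\text{for mixed }j. \tag{A.8}
$$

*Step 2: Covering.* Take $\epsilon\le1$. Every event $A$ satisfies $E[|U-\tau|1_A]\ge P(A)^2/4$. By (A.2), (A.7), and Cauchy–Schwarz, $E[|R_\theta-Q_\theta(U)|1_B]\le C\sqrt\epsilon$. The integrand is bounded, so its $L_2$ norm is at most $C\epsilon^{1/4}$.

For two members of $\mathcal A_G(\epsilon)$, (A.8) now gives

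$$
\|\theta_J-\theta'_J\|\le C\sqrt\epsilon+C\|(R_\theta-R_{\theta'})1_B\|\le C\epsilon^{1/4}+C\|Q_\theta-Q_{\theta'}\|_{L_2[0,\tau_0]} .
$$

The quantile functions are monotone and bounded on $[0,\tau_0]$, so (F1) proves Cov$(2)$.

*Step 3: Sampling errors by bracket.* Let $\nu$ be Poisson with mean $n$, and put $N_j=n^{-1}\sum_{i\le\nu}\zeta_i1\{J_i=j\}$. The sequence $l\mathcal R_l$ is non-negative and non-decreasing, and $\Pr(\nu\ge n)\ge1/2$. Therefore

$$
\mathcal R_n(\mathcal A_G(\epsilon))\le2E\sup_{\theta\in\mathcal A_G(\epsilon)}\sum_jN_j\theta_j .
$$

The $N_j$ are independent and symmetric, with $\sum_jEN_j^2=1/n$. The variables $\xi_j=|N_j|/p_j$ satisfy $E\xi_j\le\sigma_j$, and $E\xi_j^4\le4\sigma_j^4$ when $np_j\ge1$.

Let $h$ attain (4.1), write $r=r_n(p)$, and set $\psi_j(x)=E(\xi_j-x)_+$. For $0<x\le1$,

$$
\psi_j(x)\le2(\sigma_j-h)_++C\min\{h,\,h^4/x^3\}.
$$

If $\sigma_j>2h$, this follows from $\psi_j\le\sigma_j$. If $\sigma_j\le2h$ and $\sigma_j<1$, it follows from the two moment bounds. In the remaining case $h\ge1/2$ and $\psi_j\le1$. Since $U$ is uniform, we obtain

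$$
\sum_jp_j\psi_j(\lambda)\le Cr/\lambda,\qquad\sup_{\tau\in[0,1]}E\,\psi_J(\lambda|U-\tau|)\le Cr/\lambda. \tag{A.9}
$$

*Step 4: Rich brackets.* Summing over rich brackets only,

$$
\sum_jN_j\theta_j\le\sum_jN_j+\lambda\sum_jp_j(1-\theta_j)+\sum_jp_j(\xi_j-\lambda)_+ .
$$

By (A.8) and (A.9), the expected supremum is at most $C(\lambda\epsilon+r/\lambda)$.

*Step 5: Mixed brackets.* Let $E_j$ and $P_j$ condition on $B\cap\{J=j\}$. Then

$$
\theta_j=E_j[Y_G+1]-E_j[Q_\theta(U)]-E_j[R_\theta-Q_\theta(U)].
$$

Multiply by $N_j$ and sum over mixed brackets. The first term does not depend on $\theta$ and has mean zero. The second has absolute value at most $\bar y\sup_\tau|\sum_jN_jP_j(U>\tau)|$. By symmetry and (F4), its expected supremum is at most $Cn^{-1/2}$.

For the third term, let $E'$ integrate over the population with the $\xi_j$ held fixed. By (A.8), (A.2), and (A.7), its absolute value is at most

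$$
C\int_0^{\bar y+1}E'[\xi_J1_{B\cap\Omega_y}]\,dy\le C\lambda\epsilon+C\sup_\tau H(\tau),\qquad H(\tau)=E'(\xi_J-\lambda|U-\tau|)_+ .
$$

By (A.9), $\sup_\tau EH(\tau)\le Cr/\lambda$. Also $H$ is the sum of the independent processes

$$
H_j(\tau)=E'\big[(|N_j|-\lambda p_j|U-\tau|)_+\mid J=j\big].
$$

Each is an average of unimodal functions, and hence a difference of two non-decreasing functions with values in $[0,|N_j|]$. Symmetrization and (F4) give $E\sup_\tau|H-EH|\le Cn^{-1/2}$. Adding the bounds proves the lemma. ∎

**Proof of Theorem 4.1.** Part (i) follows from Lemmas A.2–A.4 with $\rho=\sqrt{v/n}+r_n(p)$.

For part (ii), choose points $\tau_1<\tau_2$ in $(0,1)$ at which $\omega$ is differentiable and $\omega_1\equiv\omega(\tau_1)>1>\omega_2\equiv\omega(\tau_2)$. They exist because $\omega$ is monotone, non-constant, and integrates to one. For some $K$, we have $|\omega(\tau)-\omega_i|\le K|\tau-\tau_i|$ for all $\tau$ and $i=1,2$. Define $\alpha\in(0,1)$ by $\alpha\omega_1+(1-\alpha)\omega_2=1$.

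Concentrate each bracket at one covariate value. Let $I$ be a set of brackets with total share $\pi<1$.

- Outside $I$, let $Y$ equal $0,1,2$ with probabilities $\tau_1,\ \tau_2-\tau_1,\ 1-\tau_2$.
- In bracket $j\in I$, let $Y=1/2$ with probability $\alpha-b_j\beta\sigma_j$, and $Y=3/2$ otherwise.

Since $np_j\sigma_j^2\le1$, reversing $b_j$ gives sample divergence at most $C\beta^2$ for small $\beta$. Fix $\beta$ so that (F5) gives $|E[b_jT]|\le1/10$.

Individuals with incomes $1/2$ and $3/2$ have ranks within $\pi$ of $\tau_1$ and $\tau_2$, respectively. Thus any ranking $U$ of $Y$, however ties are broken, satisfies

$$
\big|1-E[\omega(U)\mid J=j]-b_j\beta\sigma_j(\omega_1-\omega_2)\big|\le K\pi,\qquad j\in I. \tag{A.10}
$$

First break ties independently of $X$. All brackets outside $I$ then have the same mean weight. Let $\bar\theta$ be their share-weighted mean charge. By (A.2) and $E[1-\omega(U)]=0$, every schedule satisfies

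$$
\Psi(\theta)-W_\Lambda(Y)\le E[(1-\omega(U))\theta_J]\le\beta(\omega_1-\omega_2)\sum_{j\in I}p_j\sigma_jb_j(\theta_j-\bar\theta)+K\pi^2 .
$$

Next consider the schedule $\theta^b$ that charges $1/2+b_j/5$ in $I$ and $1/2$ elsewhere. It preserves the order of the five income levels, so its ranking of net incomes is also a ranking of $Y$. By (A.10),

$$
\Psi(\theta^b)-W_\Lambda(Y)\ge\tfrac15\beta(\omega_1-\omega_2)\sum_{j\in I}p_j\sigma_j-K\pi^2 .
$$

Applying (F5) to the estimated differences $\theta_j-\bar\theta$, we find a constant $c_1\in(0,1]$ such that the average regret is at least

$$
c_1\sum_{j\in I}p_j\sigma_j-2K\pi^2. \tag{A.11}
$$

To choose $I$, order the brackets by decreasing $\sigma_j$. Let $\Phi$ interpolate linearly between the origin and the points $(\sum_{j\le l}p_j,\sum_{j\le l}p_j\sigma_j)$. It is concave, and $\sum_jp_j(\sigma_j-h)_+=\max_x\{\Phi(x)-hx\}$. Interchanging the minimum and maximum in (4.1) gives

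$$
r_n(p)=\max_{0\le x\le1}\{\Phi(x)-x^2/4\}. \tag{A.12}
$$

A maximizer $x^*$ satisfies $\Phi(x^*)\ge r_n(p)$ and $(x^*)^2\le4\Phi(x^*)$.

Put $x=ax^*$ with $a\le1/2$, and let $I$ be the longest initial segment of share at most $x$. If $j$ is the next bracket, then $x-\pi\le\min\{x,p_j\}$, so

$$
\Phi(x)-\Phi(\pi)=(x-\pi)\sigma_j\le\sqrt{x/n}\le x^2+n^{-2/3}.
$$

Concavity gives $\Phi(x)\ge a\Phi(x^*)$. Hence (A.11) is at least

$$
\big[c_1a-4(c_1+2K)a^2\big]\Phi(x^*)-n^{-2/3}.
$$

A small constant $a$ proves part (ii).

For equal shares, (4.1) gives $m/(4n)\le r_n(p)\le m/n$. For arbitrary shares, Cauchy–Schwarz gives $\Phi(x)\le\sqrt{xm/n}$, so (A.12) gives $r_n(p)\le(m/n)^{2/3}$. Conversely, let $m-1$ brackets share mass $x=\frac12((m-1)/n)^{1/3}$ equally. Each has $\sigma_j\ge2x$, so $r_n(p)\ge7x^2/4$. ∎

**Proof of Proposition 4.1.** For (a), choose $\tau_1$ and $\tau_2$ in the interiors of the two intervals. The error in (A.10) vanishes when $\pi$ is at most some constant $\pi_0\in(0,1)$, and so does the negative term in (A.11). Let $I$ contain $\lfloor\pi_0m\rfloor$ brackets.

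For (b), use (A.5) with $Y=1\{X\ne0\}$, $\beta=\frac13\sqrt{m/n}$, and a constant $\pi\le1/2$ such that $L\pi^{k-2}\le1/2$. Now $A=\pm1/2$, and $\tau=P(A=1/2)=1/2+\bar A$. Hence

$$
\Psi=\text{const}+\pi\tau+\pi^{k-1}\Lambda(\tau),
$$

which has slope at least $\pi/2$ in $\tau$. The best tariff has $\bar A=\beta/2$, while (F5) bounds the average for an estimated tariff by $\beta/4$. The regret is at least $\pi\beta/8$. ∎

**Proof of Corollary 4.1.** For $k=3$, $\Psi(t)=EY-\mathcal D(t)/2$, and the same identity holds for the empirical distribution. The proof of Theorem 3.1 applies with a single treatment rule, $w_G\equiv1$, and $v$ replaced by $1$. Here $\gamma=2+1/q$. The lower bound is the construction in Theorem 3.2(i), in which treatment plays no role. ∎
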